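# POROSITY OF ILL-POSED PERTURBED MAXIMIZATION PROBLEMS AND THE RADON–NIKODÝM PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a nonempty bounded closed subset of a real Banach space $X$, let $J:Z\to\mathbb R$ be upper semicontinuous and bounded above, and let $p\ge1$. We study the problem $\max_J(x,Z)$ of maximizing $\|x-z\|^p+J(z)$ over $z\in Z$. Peng, Li and Yao proved generic generalized well-posedness when $Z$ is relatively weakly compact and $X$ is Kadec w.r.t. $Z$, and generic well-posedness when moreover $p>1$ and $X$ is $J$-strictly convex w.r.t. $Z$. We prove that both exceptional sets are $\sigma$-porous, under a weaker hypothesis which does not require weak compactness. We then show that $X$ has the Radon–Nikodým property if and only if it has an equivalent norm in which, for all such $Z$ and $J$ and all $p>1$, the problem is well-posed outside a $\sigma$-porous set. No separability is assumed.

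*2020 Mathematics Subject Classification:* 41A65, 46B22, 46B03, 54E52.

*Key words and phrases:* Perturbed optimization problem, farthest point, well-posedness, $\sigma$-porous set, Radon–Nikodým property, renorming.

## 1. INTRODUCTION

Throughout, $X\neq\{0\}$ is a real Banach space, $Z\subseteq X$ is nonempty, bounded and closed, $J:Z\to\mathbb R$ is upper semicontinuous and bounded above, and $p\ge1$. For $x\in X$, the problem $\max_J(x,Z)$ asks for a point of $Z$ attaining

$$\varphi(x):=\sup_{z\in Z}\{\|x-z\|^p+J(z)\}.\tag{1.1}$$

A sequence in $Z$ is *maximizing* if the expression in braces tends to $\varphi(x)$ along it. The problem is *generalized well-posed* if each maximizing sequence has a convergent subsequence. It is *well-posed* if, in addition, its solution is unique. For $J\equiv0$ it is the farthest point problem.

Generic existence of farthest points goes back to Edelstein [12] and Asplund [1]. Lau [15] proved it for weakly compact sets, and Deville and Zizler [10] for weak\* compact sets in duals of spaces with the Radon–Nikodým property (RNP). Perturbed versions with $p=1$ are due to Baranger [4], Cobzaş [6] and Augé [2]. In uniformly convex spaces, porosity results were obtained by De Blasi, Myjak and Papini [9] and, for the perturbed problem with $p=1$, by Peng and Li [17].

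For $p>1$, Bidaut [5] established generic well-posedness in reflexive, strictly convex Kadec spaces. Peng, Li and Yao [18, Theorem 3.1] localized these assumptions. If $Z$ is relatively weakly compact and $X$ is Kadec w.r.t. $Z$, they obtain generalized well-posedness on a dense $G_\delta$-set. If also $p>1$ and $X$ is $J$-strictly convex w.r.t. $Z$, they obtain well-posedness there. All the results mentioned so far depend on weak or weak\* compactness.

The present paper improves the theorem of [18] in two ways. First, Theorem 3.1 shows that the exceptional sets are $\sigma$-porous, and replaces weak compactness and the Kadec property by a weaker condition, called property (R). In particular, $\sigma$-porosity holds under the hypotheses of [18] (Corollary 3.1). For reflexive $X$, that corollary can also be derived from known differentiability theorems for convex functions on Asplund spaces [7, 19].

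Second, we determine, up to isomorphism, the spaces in which compactness can be dropped altogether. By Theorem 4.1, every space with the RNP has a single equivalent norm for which both conclusions (the second for $p>1$) hold for *all* $Z$ and $J$. No space without the RNP has such a norm. The necessity of the RNP follows quickly from a theorem of Huff and Morris [14], and was noted for locally uniformly convex norms by Bandyopadhyay [3]. The substance is the sufficiency, which to our knowledge is new even for the generic existence of farthest points.

The use of $\partial\varphi$ follows Lau [15], and Lemma 3.2 adapts an argument of Preiss and Zajíček [19]. The renorming draws on Partington's construction of norms with property $\beta$ [16], and on transfinite slicing of weak\* compact convex sets as practised by Ghoussoub and Maurey [13].

## 2. PRELIMINARIES

We write $\mathbf B(x,r)$ and $\mathbf U(x,r)$ for closed and open balls, and $\mathbf B_X$, $\mathbf S_X$ for the unit ball and sphere. The distance between two sets is the infimum of the distances between their points, and is $+\infty$ if one of them is empty. A *slice* of $L\subseteq X^*$ is a nonempty set $\{l\in L:l(h)>c\}$ with $h\in X$ and $c\in\mathbb R$. Slices of subsets of $X$ or $X^{**}$ are given by elements of $X^*$. A set $D\subseteq\mathbf B_{X^*}$ is *norming* if $\|y\|=\sup_{d\in D}d(y)$ for all $y\in X$.

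A set $F\subseteq X$ is *porous at* $x$ if there is $\tau>0$ such that, for all small $r>0$, the set $\mathbf U(x,r)\setminus F$ contains an open ball of radius $\tau r$. A set is *$\sigma$-porous* if it is a countable union of sets which are porous at each of their points. This is the stronger, "lower", notion of $\sigma$-porosity [20]. Such sets are of the first category.

**Definition 2.1** ([18]). The space $X$ is

(i) *Kadec w.r.t. $Z$* if $z_j\in Z$, $z_j\to z_0\in X$ weakly, and $\|x-z_j\|\to\|x-z_0\|$ for some $x\in X$, together imply $\|z_j-z_0\|\to0$;

(ii) *$J$-strictly convex w.r.t. $Z$* if $z,z'\in Z$ coincide whenever $J(z)=J(z')$ and $\|x-z\|=\|x-z'\|=\|x-\frac12(z+z')\|$ for some $x\in X$.

In [18], (i) is stated with $z_0\in Z$, but it is applied to a weak limit not known to lie in $Z$. The form above is the one needed there. Indeed, $Z=\{e_n:n\ge2\}\subseteq c_0$ is weakly discrete and relatively weakly compact, yet all its points are farthest from every $x\in\mathbf B(3e_1,\frac12)$.

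For a bounded set $A\subseteq X$ and $D\subseteq\mathbf B_{X^*}$, put

$$\|u\|_A=\sup_{a\in A}|u(a)|\quad(u\in X^*),\qquad D^A=\{\xi\in\mathbf B_{X^*}:\inf_{d\in D}\|\xi-d\|_A=0\}.$$

**Definition 2.2.** A nonempty family of nonempty weak\* compact convex subsets of $X^*$ is *hereditary* if every slice of a member contains a member. A set $D\subseteq X^*$ is *$A$-tame* if every hereditary family whose members are all at norm distance zero from $D$ has members of arbitrarily small $\|\cdot\|_A$-diameter.

**Definition 2.3.** The space $X$ has *property (R) w.r.t. $Z$* if there are a bounded set $A\supseteq Z$ and a norming set $D\subseteq\mathbf B_{X^*}$ such that

**(R1)** $D$ is $A$-tame;

**(R2)** if $\xi\in D^A$, $x\in X$, $z_j\in Z$ and $\|x-z_j\|-\xi(x-z_j)\to0$, then $\{z_j\}$ has a convergent subsequence.

It has *property $(R_J)$ w.r.t. $Z$* if $A$ and $D$ can be chosen to satisfy also

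**(R3)** if $\xi\in D^A$, $x\in X$, $z,z'\in Z$, $J(z)=J(z')$ and $\xi(x-z)=\xi(x-z')=\|x-z\|=\|x-z'\|$, then $z=z'$.

By the triangle inequality, $J$-strict convexity w.r.t. $Z$ implies (R3).

Recall that a Banach space has the RNP if and only if each of its nonempty bounded subsets has slices of arbitrarily small diameter, and that reflexive spaces have the RNP [11]. The next two propositions are known.

**Proposition 2.1** ([8]). *If $Z$ is relatively weakly compact, there are a reflexive space $V$ and a bounded operator $T:V\to X$ with $T(\mathbf B_V)\supseteq Z$.*

**Proposition 2.2** ([14]; see also [11, Chapter VII]). *Suppose that on every nonempty bounded closed subset of $X$ some nonzero element of $X^*$ attains its supremum. Then $X$ has the RNP.*

We also need the following standard fact.

**Proposition 2.3.** *Let $Y$ have the RNP, let $K\subseteq Y^{**}$ be nonempty, weak\* compact and convex, and put $\sigma_K(u)=\max_{l\in K}l(u)$ for $u\in Y^*$. If $\sigma_K$ is weak\* lower semicontinuous on $\mathbf B_{Y^*}$, then for each $\delta>0$ some slice of $K$ lies in $y_0+\delta\mathbf B_{Y^{**}}$ for some $y_0\in Y$.*

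*Proof.* By homogeneity and the Krein–Šmulian theorem, $\sigma_K$ is weak\* lower semicontinuous on $Y^*$. It is therefore the support function of $K\cap Y$, so $K\cap Y$ is weak\* dense in $K$. Take a slice $\{y\in K\cap Y:u(y)>c\}$ of diameter less than $\delta$, and a point $y_0$ in it. The weak\* closure of this slice contains $\{l\in K:l(u)>c\}$. ∎

## 3. POROSITY AND WELL-POSEDNESS RESULTS

We start with a standard localization principle (cf. [20]).

**Lemma 3.1.** *If $N\subseteq X$ is not $\sigma$-porous, then it has a nonempty subset $F$ which is porous at none of its points.*

*Proof.* Well-order as $\{U_i\}$ the open sets whose intersection with $N$ is $\sigma$-porous. Write $N\cap U_i=\bigcup_mE_{i,m}$, with each $E_{i,m}$ porous at all its points. Put

$$V_{i,n}=\{x:\mathbf U(x,1/n)\subseteq U_i\}\setminus\bigcup_{k<i}U_k .$$

For fixed $n$, these sets are at mutual distance at least $1/n$. Hence $\bigcup_i(E_{i,m}\cap V_{i,n})$ is porous at all its points, and so $N\cap\bigcup_iU_i$ is $\sigma$-porous.

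Thus $F_1=N\setminus\bigcup_iU_i$ is nonempty, and none of its nonempty relatively open subsets is $\sigma$-porous. The points of $F_1$ at which $F_1$ is porous form a $\sigma$-porous set, so the remaining points form a dense subset $F$ of $F_1$. Since $F$ and $F_1$ miss the same open balls, $F$ is as required. ∎

The function $\varphi$ in (1.1) is convex and continuous. Call a bounded sequence $\{u_j\}\subseteq X^*$ an *approximate subgradient at $x$* if there are $\varepsilon_j\to0$ with

$$\varphi(y)\ge\varphi(x)+u_j(y-x)-\varepsilon_j\quad\text{for all }y\in X.\tag{3.1}$$

Its weak\* cluster points belong to $\partial\varphi(x)$.

**Lemma 3.2.** *Let $F\subseteq X$, $x\in X$, and let $L\subseteq X^*$ be nonempty, weak\* compact and convex. Suppose that $\partial\varphi(y)$ meets $L$ for all $y\in F$ near $x$, and that an approximate subgradient $\{u_j\}$ at $x$ satisfies $\inf_j\operatorname{dist}(u_j,L)>0$. Then $F$ is porous at $x$.*

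*Proof.* Take $0<\gamma<\inf_j\operatorname{dist}(u_j,L)$. Separating $u_j$ from $L+\gamma\mathbf B_{X^*}$ gives $h_j\in\mathbf S_X$ with $(u_j-l)(h_j)\ge\gamma$ for all $l\in L$. Let $M$ bound the norms of the $u_j$ and of the elements of $L$, and put $\tau=\gamma/(4M)$.

Given a small $s>0$, choose $j$ with $\varepsilon_j<\gamma s/2$. Suppose that $y\in F\cap\mathbf U(x+sh_j,\tau s)$, and take $l\in\partial\varphi(y)\cap L$. By (3.1),

$$-\varepsilon_j\le(l-u_j)(y-x)\le s(-\gamma+2M\tau)=-\gamma s/2,$$

which is impossible. So this ball misses $F$. ∎

A *supporting sequence at $x$* is a sequence $(z_j,d_j)\in Z\times\mathbf B_{X^*}$ such that $\{z_j\}$ is maximizing and $\|x-z_j\|$ and $d_j(x-z_j)$ have a common limit $r$. Put $t=pr^{p-1}$, with $t=1$ if $p=1$. Since $s^p\ge r^p+t(s-r)$ for $s\ge0$, we have

$$\varphi(y)\ge t\,d_j(y-x)+[r^p+J(z_j)]+t\,[d_j(x-z_j)-r].$$

The two brackets tend to $\varphi(x)$ and $0$ respectively. Consequently,

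$$\{t\,d_j\}\text{ is an approximate subgradient at }x.\tag{3.2}$$

Let $X_0$ be the set of $x$ for which $p\|x-z_j\|^{p-1}$ has one and the same limit $t(x)$ along all maximizing sequences. For $p=1$ we have $X_0=X$ and $t\equiv1$.

**Lemma 3.3.** *The set $X\setminus X_0$ is $\sigma$-porous, and $t$ is continuous on $X_0$.*

*Proof.* We may assume $p>1$. For rationals $0<a<b$, let $E_{a,b}$ consist of the points having two supporting sequences with $\|d_j\|=1$, one with $pr^{p-1}\le a$ and the other with $pr^{p-1}\ge b$. These sets cover $X\setminus X_0$. By (3.2), $\partial\varphi(y)$ meets $L=a\mathbf B_{X^*}$ for all $y\in E_{a,b}$. Also by (3.2), each point of $E_{a,b}$ has an approximate subgradient at distance at least $b-a$ from $L$. By Lemma 3.2, $E_{a,b}$ is porous at each of its points.

Let $x_k\to x$ in $X_0$. Choose $z_k\in Z$ such that $\|x_k-z_k\|^p+J(z_k)>\varphi(x_k)-1/k$ and $|p\|x_k-z_k\|^{p-1}-t(x_k)|<1/k$. As $Z$ is bounded, $\{z_k\}$ is maximizing at $x$, and $t(x_k)\to t(x)$ follows. ∎

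For $x\in X_0$, set $G(x)=\{\xi\in\mathbf B_{X^*}:t(x)\xi\in\partial\varphi(x)\}$.

**Lemma 3.4.** *Let $A\supseteq Z$ be bounded, and let $D$ be norming and $A$-tame. There is a $\sigma$-porous set $N\supseteq X\setminus X_0$ such that the following hold whenever $x\notin N$ and $t(x)>0$.*

(i) *If $\xi\in G(x)$ and $(z_j,d_j)$ is a supporting sequence at $x$ with $d_j\in D$, then $\|d_j-\xi\|_A\to0$.*

(ii) *Every maximizing sequence has a subsequence $\{z_j\}$ such that $\|x-z_j\|$ and $\xi(x-z_j)$ have a common limit for some $\xi\in D^A$.*

*Proof.* (i) For $\varepsilon>0$, let $N_\varepsilon$ be the set of $x\in X_0$ with $t(x)>0$ for which there are $\xi_x\in G(x)$ and a supporting sequence $(z_j^x,d_j^x)$ with $d_j^x\in D$ and $\|d_j^x-\xi_x\|_A>2\varepsilon$ for all $j$. By Lemma 3.3, it suffices to prove that each $N_\varepsilon$ is $\sigma$-porous.

Suppose otherwise, and take $F\subseteq N_\varepsilon$ as in Lemma 3.1. For each open set $U$ meeting $F$, let $L_U$ be the weak\* closed convex hull of $\{\xi_y:y\in F\cap U\}$.

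We claim that the family $\{L_U\}$ is hereditary. Given a slice $\{l\in L_U:l(h)>c\}$, there are $x\in F\cap U$, $c'>c$ and $\tau>0$ with $\xi_x(h)-2\tau>c'$. Let $s>0$ and $y=x+s(h+v)\in F$ with $\|v\|<\tau$. Monotonicity of $\partial\varphi$ gives $t(y)\xi_y(h+v)\ge t(x)\xi_x(h+v)$, whence

$$\xi_y(h)\ge\frac{t(x)}{t(y)}\,(\xi_x(h)-\tau)-\tau.$$

By continuity of $t$, the right side exceeds $c'$ once $s$ is small. Since $F$ is not porous at $x$, there are arbitrarily small $s$ for which $U'=\mathbf U(x+sh,\tau s)$ meets $F$. For a sufficiently small such $s$, we have $U'\subseteq U$ and $L_{U'}\subseteq\{l\in L_U:l(h)\ge c'\}$. This proves the claim.

By tameness, some $L_U$ is either at positive distance from $D$ or of $\|\cdot\|_A$-diameter less than $\varepsilon$. Fix $x\in F\cap U$. As $\|\cdot\|_A$ is dominated by a multiple of the norm, in both cases

$$\gamma:=\inf_j\operatorname{dist}\big(t(x)d_j^x,\ t(x)L_U\big)>0.$$

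For $y\in F$ near $x$, the subgradient $t(y)\xi_y$ lies in $L=t(x)L_U+\frac\gamma2\mathbf B_{X^*}$. By (3.2) and Lemma 3.2, $F$ is porous at $x$, a contradiction.

(ii) Since $D$ is norming, we can pass to a subsequence and choose $d_j\in D$ so that $(z_j,d_j)$ is supporting and $d_j(x)$ converges. Let $\xi$ be a weak\* cluster point of $\{d_j\}$. Then $d_j(x)\to\xi(x)$, and $\xi\in G(x)$ by (3.2). By (i), $\xi\in D^A$ and $(d_j-\xi)(z_j)\to0$. Hence $(d_j-\xi)(x-z_j)\to0$. ∎

The next lemma gives two classical situations in which property (R) holds.

**Lemma 3.5.** (i) *If $Z$ is relatively weakly compact, then (R1) holds with $A=Z$ and $D=\mathbf B_{X^*}$. If also $X$ is Kadec w.r.t. $Z$, then (R2) holds.*

(ii) *If $X=Y^*$ and $Y$ has the RNP, then (R1) holds with $D=\mathbf B_Y$ and any ball $A\supseteq Z$ centered at $0$, and $D^A=\mathbf B_Y$. If also the weak\* and norm topologies agree on $\mathbf S_X$, then (R2) holds.*

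*Proof.* (i) Take $T:V\to X$ from Proposition 2.1, and let $L$ belong to a hereditary family. The bounded set $T^*L\subseteq V^*$ has slices of arbitrarily small diameter, determined by elements of $V$. Their preimages in $L$ are slices of small $\|\cdot\|_Z$-diameter, and each contains a member of the family.

In (R2) we may assume that $z_j\to z_0$ weakly and $\|x-z_j\|\to r$. Then $r=\xi(x-z_0)\le\|x-z_0\|\le r$, so the Kadec property applies.

(ii) Let $L$ belong to a hereditary family whose members are at distance zero from $D$. Every slice of $L$ is then at distance zero from $Y$. So the support function $\sigma_n$ of $\{y\in Y:\operatorname{dist}(y,L)\le1/n\}$ satisfies $\sigma_L\le\sigma_n\le\sigma_L+\|\cdot\|/n$ on $Y^*$. Each $\sigma_n$ is weak\* lower semicontinuous, hence so is $\sigma_L$ on $\mathbf B_{Y^*}$. Proposition 2.3 yields small slices of $L$, and (R1) follows. Clearly $D^A=\mathbf B_Y$.

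In (R2) we may assume that $\|x-z_j\|\to r>0$. Any weak\* cluster point $y$ of $(x-z_j)/\|x-z_j\|$ satisfies $\xi(y)=1$. It therefore lies in $\mathbf S_X$ and is a norm cluster point. ∎

We can now prove the first main theorem.

**Theorem 3.1.** (i) *If $X$ has property (R) w.r.t. $Z$, then the set of $x\in X$ for which $\max_J(x,Z)$ is generalized well-posed is a $G_\delta$-set with $\sigma$-porous complement.*

(ii) *If $X$ has property $(R_J)$ w.r.t. $Z$ and $p>1$, then the set of $x\in X$ for which $\max_J(x,Z)$ is well-posed is a $G_\delta$-set with $\sigma$-porous complement.*

*Proof.* Limits of maximizing sequences are solutions, because $Z$ is closed and $J$ is upper semicontinuous. Put

$$M(x,\delta)=\{z\in Z:\|x-z\|^p+J(z)>\varphi(x)-\delta\}.$$

For $y$ near $x$ we have $M(y,\delta/2)\subseteq M(x,\delta)$. Hence the points $x$ for which some $M(x,\delta)$ is covered by finitely many sets (resp. one set) of diameter less than $1/n$ form an open set. The intersection of these open sets over $n$ is the set in (i) (resp. (ii)), which is thus $G_\delta$.

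Let $N$ be as in Lemma 3.4, and let $x\notin N$. If $t(x)=0$, then $p>1$ and every maximizing sequence converges to $x$, so the problem is well-posed. Assume therefore that $t(x)>0$. Lemma 3.4(ii) and (R2) show that the problem is generalized well-posed. This proves (i).

For (ii), let $z,z'$ be solutions. Since $p>1$ and $x\in X_0$, we have $\|x-z\|=\|x-z'\|=:r$, and hence $J(z)=J(z')$. Choose $\xi,\xi'\in\mathbf S_{X^*}$ with $\xi(x-z)=\xi'(x-z')=r$. Applying (3.2) to constant sequences gives $\xi,\xi'\in G(x)$.

Now apply Lemma 3.4(i) to both functionals, with one supporting sequence in $Z\times D$. It shows that $\xi\in D^A$ and that $\xi=\xi'$ on $Z$. Thus

$$\xi(x-z')+\xi'(x-z)=2r+(\xi-\xi')(z-z')=2r.$$

Each term on the left is at most $r$, so $\xi(x-z')=r$. By (R3), $z=z'$. ∎

Lemma 3.5 gives the following corollary, whose first case strengthens [18, Theorem 3.1].

**Corollary 3.1.** *Suppose either that $Z$ is relatively weakly compact and $X$ is Kadec w.r.t. $Z$, or that $X$ is the dual of a space with the RNP and the weak\* and norm topologies agree on $\mathbf S_X$. Then $\max_J(x,Z)$ is generalized well-posed outside a $\sigma$-porous set. If moreover $p>1$ and $X$ is $J$-strictly convex w.r.t. $Z$, it is well-posed outside a $\sigma$-porous set.*

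The existence theorems of Lau [15] and of Deville and Zizler [10] improve in the same way.

**Corollary 3.2.** *Let $\mathcal T$ be the weak topology of $X$, or the weak\* topology if $X$ is the dual of a space with the RNP. If $Z$ is $\mathcal T$-compact and $J$ is $\mathcal T$-upper semicontinuous, then $\max_J(x,Z)$ has a solution outside a $\sigma$-porous set.*

*Proof.* Use $A$ and $D$ from Lemma 3.5. Let $x\notin N$; as above, we may assume $t(x)>0$. Take $\{z_j\}$ and $\xi$ as in Lemma 3.4(ii), and let $z_0$ be a $\mathcal T$-cluster point of $\{z_j\}$. Since $\xi$ is $\mathcal T$-continuous, $\|x-z_0\|\ge\xi(x-z_0)=\lim\|x-z_j\|$. Also $J(z_0)\ge\lim J(z_j)$, so $z_0$ is a solution. ∎

## 4. RENORMING RESULTS

In Lemmas 4.1–4.4, $X$ is infinite-dimensional and has the RNP. We shall construct a closed tame set of functionals which defines an equivalent norm, and each of whose elements strongly exposes the new unit ball if it has norm one.

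**Definition 4.1.** Let $\eta>0$. An *$\eta$-ladder* is a nonempty bounded family $(a_i)_{i<\lambda}$ in $X^*$, indexed by an ordinal, for which there are $h_i\in\mathbf B_X$ with

$$(a_i-a_k)(h_i)\ge\eta\quad\text{whenever }i<k<\lambda.$$

Its *cells* are the sets $\{y\in\mathbf S_X:a_i(y)\ge\sup_ka_k(y)-\eta\}$, $i<\lambda$.

The constant $\eta$ is regarded as part of the ladder. Multiplying the family and $\eta$ by the same positive number does not change the cells. Translates and negatives of $\eta$-ladders are $\eta$-ladders.

**Lemma 4.1.** *Let $E\subseteq X$ be a finite-dimensional subspace, and let $\kappa$ be the density character of $X$. There are $a_i\in E^\perp$ and $h_i\in\mathbf B_X$, $i<\kappa$, such that*

$$\|a_i\|\le4,\qquad a_i(h_i)\ge\tfrac32,\qquad|a_k(h_i)|\le1\ \ (k>i),\qquad\sup_ia_i(y)\ge\operatorname{dist}(y,E)\ \ (y\in X).$$

*Proof.* Let $(x_i)_{i<\kappa}$ be dense in $X$, and choose $v_i\in E^\perp\cap\mathbf B_{X^*}$ with $v_i(x_i)=\operatorname{dist}(x_i,E)$. Proceed recursively. At step $i$, the span of $E\cup\{x_i\}\cup\{h_k:k<i\}$ is not dense, so some $w_i\in\mathbf S_{X^*}$ annihilates it. Choose $h_i\in\mathbf B_X$ with $w_i(h_i)\ge5/6$, and put $a_i=v_i+3w_i$. The first three inequalities are immediate. The last holds at every $x_i$, hence everywhere. ∎

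The next lemma is the main step. A bar denotes weak\* closure in $X^{**}$.

**Lemma 4.2.** *Let $K\subseteq X^{**}$ be nonempty, weak\* compact and convex, and let $0<\varepsilon\le1$. There are a slice $W$ of $K$ and a ladder such that every cell $C$ satisfies $\operatorname{diam}C\le\varepsilon$ or $\overline C\cap W=\emptyset$.*

*Proof.* **Case 1: $\sigma_K$ is weak\* lower semicontinuous on $\mathbf B_{X^*}$.** Put $\theta=\varepsilon/16$. By Proposition 2.3, there is a slice $W\subseteq x_0+\frac\theta{25}\mathbf B_{X^{**}}$ of $K$, with $x_0\in X$. Choose $e\in\mathbf S_X$ with $x_0\in E:=\mathbb Re$, and $e^*\in\mathbf S_{X^*}$ with $e^*(e)=1$.

Take the family $(a_i)_{i<\kappa}$ of Lemma 4.1 for $E$, followed by the two terms $\theta e^*$ and $-\theta e^*$. This is an $\eta$-ladder with $\eta=\theta/6$; the vector $e$ serves for the term $\theta e^*$. Its pointwise supremum $m$ satisfies

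$$m(y)\ge\max\{\operatorname{dist}(y,E),\ \theta|e^*(y)|\}.$$

For $y\in\mathbf S_X$, the inequality $\|y-e^*(y)e\|\le2\operatorname{dist}(y,E)$ gives $1\le(2+1/\theta)m(y)$. Hence $m(y)\ge\theta/3$.

On the cell of $a_i$, and therefore on its weak\* closure, $a_i\ge\theta/6$. On $W$ we have $a_i\le4\theta/25<\theta/6$, because $a_i(x_0)=0$. So this closure misses $W$.

If $y$ is in the cell of $\pm\theta e^*$, then $\pm e^*(y)>0$ and $\operatorname{dist}(y,E)\le\theta+\eta\le2\theta$. Thus $\|y-e^*(y)e\|\le4\theta$, and so $\|y\mp e\|\le8\theta$. Each of these two cells has diameter at most $\varepsilon$.

**Case 2: $\sigma_K$ is not weak\* lower semicontinuous on $\mathbf B_{X^*}$.** There are $\xi\in\mathbf B_{X^*}$ and $r_0<r<\sigma_K(\xi)$ such that $\xi$ is in the weak\* closure of $P_0=\{u\in\mathbf B_{X^*}:\sigma_K(u)\le r_0\}$. Put

$$P=\{u\in2\mathbf B_{X^*}:\sigma_K(u)\le r\}.$$

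This set is norm closed and does not contain $\xi$. Fix $0<\gamma<\operatorname{dist}(\xi,P)$.

On any finite subset of $X$, some element of $P$ agrees with $\xi$. To see this, take $u\in P_0$ close to $\xi$ on the span of that subset, and correct $u$ by a Hahn–Banach extension of small norm. As $\sigma_K$ is Lipschitz, the result lies in $P$. On the other hand, no element of $P$ agrees with $\xi$ on all of $X$.

Let $\lambda$ be the least cardinality of a set $H\subseteq X$ on which no element of $P$ agrees with $\xi$. Then $\lambda$ is infinite. Write such a set as $H=\{x_i:i<\lambda\}$. By minimality of $\lambda$, we can choose recursively $a_i\in P$ and $h_i\in\mathbf B_X$, $i<\lambda$, with

$$a_i=\xi\ \text{ on }\{x_k,h_k:k<i\},\qquad(a_i-\xi)(h_i)\ge\gamma.$$

Then $(a_i-a_k)(h_i)\ge\gamma$ for $i<k$.

Let $\zeta\in2\mathbf B_{X^*}$ be a weak\* cluster point of the net $(a_i)_{i<\lambda}$. It agrees with $\xi$ on $H$, so $\zeta\notin P$. This means that $\sigma_K(\zeta)>r$. Choose $0<\eta\le\gamma$ such that

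$$W=\{l\in K:l(\zeta)>r+\eta\}$$

is nonempty, and regard $(a_i)$ as an $\eta$-ladder. Since $\sup_ka_k\ge\zeta$ on $X$, we have $a_i-\zeta\ge-\eta$ on the cell of $a_i$, and hence on its weak\* closure. But $l(a_i)\le r<l(\zeta)-\eta$ for $l\in W$. So the closure of every cell misses $W$. ∎

**Lemma 4.3.** *One can assign a ladder to every set $C\subseteq\mathbf S_X$ so that the following holds. If each $C_{k+1}$ is the intersection of $C_k$ with a cell of the ladder assigned to $C_k$, then $\operatorname{diam}C_k\to0$.* (Here $\operatorname{diam}\emptyset=0$.)

*Proof.* For each $n\ge1$, define weak\* compact convex sets $K_\alpha^n$ by transfinite recursion. Start with $K_0^n=\mathbf B_{X^{**}}$, and take intersections at limit ordinals. If $K_\alpha^n\ne\emptyset$, apply Lemma 4.2 with $\varepsilon=2^{-n}$ to obtain a slice $W_\alpha^n$ and a ladder, and put $K_{\alpha+1}^n=K_\alpha^n\setminus W_\alpha^n$. These sets decrease strictly until they become empty.

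For nonempty $C\subseteq\mathbf S_X$, compactness gives a largest ordinal $\alpha=\rho_n(C)$ with $\overline C\cap K_\alpha^n\ne\emptyset$. For this $\alpha$,

$$\overline C\cap K_\alpha^n\subseteq W_\alpha^n.\tag{4.1}$$

If $\operatorname{diam}C>0$, let $n=n(C)$ be the least $n\ge1$ with $\operatorname{diam}C>2^{-n}$. Assign to $C$ the ladder chosen for $K^n_{\rho_n(C)}$. If $\operatorname{diam}C=0$, assign to $C$ the $1$-ladder whose only term is $0$.

Suppose that $\operatorname{diam}C_k\not\to0$. Then $n(C_k)$ is nondecreasing and bounded, so it equals some $n$ for all large $k$. For such $k$, put $\alpha=\rho_n(C_k)$. The cell used to define $C_{k+1}$ has diameter greater than $2^{-n}$, so its closure misses $W_\alpha^n$. By (4.1), $\overline{C_{k+1}}$ misses $K_\alpha^n$; that is, $\rho_n(C_{k+1})<\rho_n(C_k)$. This gives an infinite strictly decreasing sequence of ordinals, which is impossible. ∎

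**Lemma 4.4.** *There is a bounded symmetric set $D\subseteq X^*$ such that*

(i) *$|y|:=\sup_{d\in D}d(y)$ is an equivalent norm on $X$;*

(ii) *$D$ is norm closed and $\mathbf B_X$-tame;*

(iii) *if $d\in D$, $\|y_j\|=1$ and $|y_j|-d(y_j)\to0$, then $\{y_j\}$ converges.*

*Proof.* We build a tree whose nodes are finite sequences of ordinals. To each node $s$ we attach a set $C_s\subseteq\mathbf S_X$ and a functional $c_s$, starting with $C_\emptyset=\mathbf S_X$ and $c_\emptyset=0$.

Given $s$, rescale the ladder assigned to $C_s$ in Lemma 4.3 to an $\eta_s$-ladder $(a_{s,k})_{k<\lambda_s}$ satisfying

$$\|a_{s,k}\|\le\eta'/8,\qquad\eta_s\le\eta'/2.$$

Here $\eta'$ is the constant at the parent of $s$, and $\eta'=1/2$ if $s=\emptyset$. The children of $s$ are the nodes $sk$, $k<\lambda_s$. Put $c_{sk}=c_s+a_{s,k}$, and let $C_{sk}$ be the intersection of $C_s$ with the cell of $a_{s,k}$.

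Every node lies on an infinite branch. For an infinite branch $b$, put $d_b=\lim_nc_{b|n}$, and let $D_s=\{d_b:b\text{ passes through }s\}$. Summing a geometric series gives

$$D_\emptyset\subseteq\mathbf B(0,\tfrac18),\qquad D_{sk}\subseteq\mathbf B(c_{sk},\eta_s/4).\tag{4.2}$$

Finally, take $(a_i)_{i<\kappa}$ from Lemma 4.1 with $E=\{0\}$, and define

$$D=\bigcup_{i<\kappa}\big((a_i+D_\emptyset)\cup-(a_i+D_\emptyset)\big).$$

(i) The set $D$ is symmetric, and Lemma 4.1 and (4.2) give $\frac78\|y\|\le|y|\le\frac{33}8\|y\|$.

(ii) Call the sets $\pm(a_i+D_s)$ *pieces*, with *level* the length of $s$. The family $a_0,-a_0,a_1,-a_1,\dots$, ordered lexicographically, is a $\frac12$-ladder with the vectors $\pm h_i$. Together with (4.2), this shows that if $Q$ is $D$ or a piece, then $Q$ splits into pieces of the next level (level $0$ if $Q=D$) as

$$Q=\bigcup_kQ_k,\qquad Q_k\subseteq\mathbf B(q_k,\eta/4),\qquad(q_k)\text{ an }\eta\text{-ladder}.\tag{4.3}$$

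The constant $\eta$ tends to $0$ as the level increases.

Distinct $Q_k$ are at distance at least $\eta/2$. A Cauchy sequence in $D$ therefore lies eventually in a single piece of each level. These nested pieces determine a point $\pm(a_i+d_b)\in D$, to which the sequence converges. So $D$ is closed.

Now let $\mathcal L$ be a hereditary family whose members are all at distance zero from $D$. Say that $L\in\mathcal L$ *selects* $Q$ if $\operatorname{dist}(L,D\setminus Q)>0$. Every member selects $D$. We show that if $L$ selects $Q$, then some member selects one of the $Q_k$ in (4.3).

Since $\operatorname{dist}(L,Q)=0$, there is a least $k$ with $\operatorname{dist}(L,Q_k)<\eta/4$. Let $h\in\mathbf B_X$ be the vector attached to $q_k$ in Definition 4.1. Some point of $L$ is at distance less than $\eta/2$ from $q_k$. Hence

$$\{l\in L:l(h)>q_k(h)-\eta/2\}$$

is a slice, and it contains some $L'\in\mathcal L$. For $m>k$ and $d\in Q_m$ we have $d(h)\le q_k(h)-3\eta/4$, so $\operatorname{dist}(L',Q_m)\ge\eta/4$. The same bound holds for $m<k$, by minimality of $k$. Thus $L'$ selects $Q_k$.

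Given $\varepsilon>0$, finitely many such steps produce $L\in\mathcal L$ which selects a piece $Q$ contained in a ball $\mathbf B(q,\varepsilon)$. Suppose that $L\not\subseteq\mathbf B(q,\varepsilon)$. Then some slice of $L$ is at positive distance from this ball, and hence from $D$. That slice contains a member of $\mathcal L$, a contradiction. Therefore $\operatorname{diam}L\le2\varepsilon$, and $D$ is tame.

(iii) By symmetry, we may assume that $d=a_i+d_b$. Then

$$0\le\delta_j:=\sup_{d'\in D_\emptyset}d'(y_j)-d_b(y_j)\le|y_j|-d(y_j)\to0.$$

Let $b$ pass through $sk$, and let $m<\lambda_s$. Comparing $d_b$ with an element of $D_{sm}$ and using (4.2), we obtain

$$a_{s,m}(y_j)\le a_{s,k}(y_j)+\eta_s/2+\delta_j.$$

So $y_j$ lies in the cell of $a_{s,k}$ as soon as $\delta_j\le\eta_s/2$. It follows that, for every $n$, the sequence lies eventually in $C_{b|n}$. By Lemma 4.3 it is a Cauchy sequence. ∎

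We arrive at the second main theorem.

**Theorem 4.1.** *For a real Banach space $X\ne\{0\}$, the following are equivalent.*

(a) *$X$ has the Radon–Nikodým property.*

(b) *$X$ has an equivalent norm with the following property. For every nonempty bounded closed $Z\subseteq X$, every upper semicontinuous $J:Z\to\mathbb R$ bounded above, and every $p\ge1$, the problem $\max_J(x,Z)$ in this norm is generalized well-posed for all $x$ outside a $\sigma$-porous set. If $p>1$, it is well-posed for all $x$ outside a $\sigma$-porous set.*

(c) *$X$ has an equivalent norm in which every nonempty bounded closed set has a farthest point from at least one $x\in X$.*

*Proof.* (a)⇒(b). If $X$ is finite-dimensional, use a Euclidean norm and Corollary 3.1. Otherwise, take $D$ and $|\cdot|$ from Lemma 4.4. By Theorem 3.1, it suffices to show that $(X,|\cdot|)$ has property $(R_J)$ w.r.t. $Z$ for all $Z$ and $J$.

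Let $A\supseteq Z$ be a ball centered at $0$. The set $D$ is norming for $|\cdot|$. Tameness is unaffected by passing to an equivalent norm or by replacing $\mathbf B_X$ with $A$, so (R1) holds. Since $D$ is closed, $D^A=D$.

For (R2), let $d\in D$, put $y_j=x-z_j$, and suppose that $|y_j|-d(y_j)\to0$. Along a subsequence, $\|y_j\|\to r$. If $r=0$, this subsequence converges to $0$. If $r>0$, it converges by Lemma 4.4(iii), applied to $y_j/\|y_j\|$.

For (R3), let $y=x-z$ and $y'=x-z'$ satisfy $d(y)=d(y')=|y|=|y'|$. We may assume that this number is positive. Apply Lemma 4.4(iii) to the sequence alternating between $y/\|y\|$ and $y'/\|y'\|$. It shows that these two vectors coincide. As $|y|=|y'|$, we get $z=z'$.

(b)⇒(c). Take $J\equiv0$. By Baire's theorem, $X$ is not $\sigma$-porous.

(c)⇒(a). Let $z_0$ be a farthest point of $Z$ from $x$ in the given norm $|\cdot|$. Choose $\xi$ of dual norm one with $\xi(z_0-x)=|z_0-x|$. Then $\xi(z-x)\le|z-x|\le\xi(z_0-x)$ for all $z\in Z$, so $\xi$ attains its supremum on $Z$. Proposition 2.2 applies. ∎

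**Remark 4.1.** Property (R) is strictly weaker than the hypotheses of [18]. If $X$ is nonreflexive and has the RNP, then in the norm just constructed it holds w.r.t. the unit ball, which is not weakly compact.

**Remark 4.2.** The renorming cannot be omitted, even for Kadec spaces with the RNP. In $\ell_1$, let $Z=\{(1-1/n)e_n:n\ge1\}$. For every $x$, the supremum of $\|x-z\|$ over $Z$ equals $\|x\|+1$ and is not attained.

**Remark 4.3.** No choice of norm gives generic uniqueness for all $Z$ and $J$ when $p=1$. Take $Z=\mathbf B_X$ and $J(z)=-\|z\|$. For $x\ne0$, every point $-sx$ with $0\le s\le1/\|x\|$ is a solution.
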